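# Constraint qualifications compatible with convergence of the whole sequence of iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global convergence theorem that assumes no constraint qualification (CQ) usually states that some accumulation point is a KKT point, an infeasible stationary point, or a feasible point at which a given CQ fails. We ask for which CQs an algorithm can make the whole sequence converge to such a point, on every $C^2$ problem that has a local minimizer or an infeasible stationary point. We prove that this is possible for the constant rank of the subspace component condition (CRSC), and hence for the Mangasarian–Fromovitz, constant rank and constant positive linear dependence conditions. It is impossible for the constant positive generator and cone-continuity conditions, pseudonormality, quasinormality, the local error bound, and the conditions of Abadie and Guignard. The impossibility holds for $C^\infty$ problems in three variables with equality and inequality constraints, and for randomized algorithms that use all derivatives. With equality constraints alone, the local error bound moves to the possible side. Our algorithm is a backtracking search, and no efficiency is claimed for it.

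**Mathematical subject classification:** 65K05, 90C30, 90C46.

**Key words:** constrained optimization, constraint qualification, global convergence, convergence of iterates.

## 1 Introduction

We study the nonlinear program

$$(\mathrm{NLP})\qquad \min\ f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I),$$

where $\mathcal E=\{1,\dots,m_1\}$, $\mathcal I=\{m_1+1,\dots,m\}$, and all functions are of class $C^2$ on $\mathbb R^n$. Its feasible set is $X$, and its constraint violation is

$$V(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.$$

A point with $V(x)>0$ and $0\in\partial V(x)$ is called an *infeasible stationary point*.

Shen, Xue and Pu [19] combined the filter of [12] with the subproblem of Burke and Han [11] to obtain an SQP method that has no restoration phase. They stress that their convergence theorem assumes no CQ. The failure of a CQ appears instead as an outcome. Theorem 3.14 of [19] states that some accumulation point of the iterates is

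- **(O1)** a KKT point, or
- **(O2)** an infeasible stationary point, or
- **(O3)** a feasible point at which the CQ fails.

There the CQ is that of Mangasarian and Fromovitz (MFCQ). Later filter and funnel methods [14, 16] have guarantees of the same form.

Theorems of this form have been strengthened in two directions. The first is to shrink (O3), which covers every feasible point as soon as one equation is repeated. MFCQ has been replaced by the constant positive linear dependence condition (CPLD) [18], by its relaxed version (RCPLD) [2], by CRSC and the constant positive generator condition (CPG) [3], and by the cone-continuity property (CCP) [4]. See [6] for a recent algorithm. These results concern accumulation points.

The second direction is to replace the accumulation point by a limit. Bolte and Pauwels [8] did this for several SQP methods, with tame data and under a CQ. In [7] the CQ is removed by perturbing the constraints. For merely smooth data, particular methods are known to diverge [1, 9, 20]. Finite-horizon lower bounds for a restricted class of methods on degenerate convex problems are given in [21].

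However, to our knowledge it has not been determined how far the two improvements can be combined for general smooth problems. Call a CQ *attainable* if some algorithm makes its whole sequence converge to a point of type (O1), (O2) or (O3), on every $C^2$ problem that has a local minimizer or an infeasible stationary point. We prove two results.

1. CRSC is attainable, and so is a weaker condition defined in Section 2. For problems with equality constraints only, the local error bound is attainable (Theorem 3.6).
2. CPG, pseudonormality and the local error bound are not attainable for general constraints. Neither is any CQ implied by one of them (Theorem 4.3 and Corollary 4.4).

In the usual chain

$$\text{MFCQ}\Rightarrow\text{CPLD}\Rightarrow\text{RCPLD}\Rightarrow\text{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{CCP}\Rightarrow\text{Abadie}\Rightarrow\text{Guignard},$$

the boundary therefore lies exactly between CRSC and CPG. The second result applies to exhaustive global search as well as to local methods.

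The distinction stressed in [19], between assuming a CQ and listing its failure as an outcome, is decisive here. If any CQ is *assumed* at a local minimizer, then convergence to a KKT point can be guaranteed (Remark 4).

Three known ideas enter the proofs. The quadratic perturbations in Section 2 follow the variational principle of Borwein and Preiss [10]. Trying hypotheses in turn, and forcing infinitely many changes of mind, are ideas from Gold [13]. The hard problems are built by a resisting oracle, as in Nemirovski and Yudin [17].

Section 2 states the algorithm, and Section 3 proves that it converges. Section 4 constructs the examples that exclude the weaker CQs.

## 2 Algorithm

Norms are Euclidean unless marked otherwise, and $B(\cdot,R)$ is a closed ball. For $x\in X$, let $\mathcal A(x)=\{i\in\mathcal I:c_i(x)=0\}$ and

$$L(x)=\{d:\ \nabla c_i(x)^Td=0\ (i\in\mathcal E),\ \ \nabla c_i(x)^Td\le0\ (i\in\mathcal A(x))\}.$$

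By Farkas' lemma, the polar cone $K(x)=L(x)^\circ$ is generated by $\pm\nabla c_i(x)$, $i\in\mathcal E$, and $\nabla c_i(x)$, $i\in\mathcal A(x)$. A feasible $x$ is a KKT point if and only if $-\nabla f(x)\in K(x)$.

**Definition 1.** The *type* of $x\in X$ is the pair $(J(x),r(x))$, where

$$J(x)=\{i\in\mathcal E\cup\mathcal A(x):\ \nabla c_i(x)^Td=0\text{ for all }d\in L(x)\}$$

and $r(x)$ is the rank of $\{\nabla c_i(x)\}_{i\in J(x)}$. The set of feasible points with the same type as $x$ is denoted by $X(x)$.

**Definition 2.** Let $x^*\in X$.

- *CRSC* [3] holds at $x^*$ if $\{\nabla c_i(x)\}_{i\in J(x^*)}$ has constant rank for $x$ near $x^*$.
- The *local error bound* holds at $x^*$ if $\operatorname{dist}(x,X)\le\kappa V(x)$ for some $\kappa$ and all $x$ near $x^*$.
- The *stratified Guignard condition* (SGCQ) holds at $x^*$ if $T^\circ\subset K(x^*)$, where $T$ is the tangent cone to $X(x^*)$ at $x^*$.

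Guignard's condition [15] is the last one with $X$ in place of $X(x^*)$.

The *jet* of the problem at $x$ is

$$\mathrm j(x)=(x,f(x),c(x),\nabla f(x),\nabla c(x))\in\mathbb R^N.$$

We write a general element of $\mathbb R^N$ as $\xi=(x,\varphi,b,\gamma,G)$. The matrix $G$ has columns $G_i$, and $G_J$ consists of those with $i\in J$. Feasibility, $V$, $\mathcal A$, $L$, $K$, the type, the KKT conditions and stationarity of $V$ depend only on the jet. They therefore make sense for every $\xi$. We use the closed sets

$$Y(J,r)=\{\xi\text{ feasible}:\ b_i=0\ (i\in J),\ \operatorname{rank}G_J\le r\}.$$

**Definition 3.** A *target* is a quadruple $(F,F',g,\nu)$, with $F\ne\emptyset$ and an integer $\nu\ge1$, of one of the following kinds.

(a) For an integer $l\ge1$, $F$ is the set of $\xi\in B(0,l)$ that satisfy the KKT conditions with a multiplier of norm at most $l$. Here $F'=\mathbb R^N$ and $g=0$.

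(b) For an integer $l\ge1$, $F$ is the set of $\xi\in B(0,l)$ that are stationary for $V$ and have $V\ge1/l$. Here $F'=\mathbb R^N$ and $g=0$.

(c) For a pair $(J,r)$, a rational $R\ge6\cdot4^{-\nu}$ and a rational $\bar\xi\in\mathbb R^N$ with first component $\bar x$,

$$F=Y(J,r)\cap B(\bar\xi,R),\qquad F'=B(\bar\xi,R/2),\qquad g(\xi)=\varphi+\|x-\bar x\|^2.$$

In this case we require that

$$\text{every }\xi\in F\text{ has type }(J,r)\text{ and }\operatorname{dist}(-\gamma,K(\xi))>2R.\tag{2.1}$$

In all cases $F$ is compact. The targets form a countable set that depends only on $n,m_1,m$. We fix an enumeration $\mathcal T_1,\mathcal T_2,\dots$ of it.

Each target defines a search tree. Put $\rho_i=2^{-i}$ and $\Lambda_i=(\rho_i/n)\mathbb Z^n$. Every point of $\mathbb R^n$ is within $\rho_i/2$ of $\Lambda_i$.

**Definition 4.** A *node of level* $i\ge\nu$ is a string $\sigma=((t_\nu,p_\nu),\dots,(t_i,p_i))$ with

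$$p_l\in\Lambda_l,\qquad t_l\in\rho_l^3\mathbb Z,\qquad 1+\max_Fg\ge t_\nu\ge\dots\ge t_i,$$

for which the set

$$F_\sigma=\{\xi\in F:\ \|x-p_l\|\le2\rho_l\ (\nu\le l\le i),\ \ g_i(\xi)\le t_i\}$$

is nonempty. Here

$$g_i(\xi)=g(\xi)+\sum_{l=\nu}^{i}\rho_l\|x-p_l\|^2,\qquad g_{\nu-1}=g.$$

Each level has finitely many nodes, and $F_\sigma$ shrinks when $\sigma$ is extended. The *children* of $\sigma$ are the nodes that extend it by one pair. The nodes of level $\nu$ are the children of the empty string, and there is at least one. Siblings are ordered by increasing last entry $t_i$, with ties broken in a fixed way.

**Algorithm 2.1.**

**Step 1. Initialization.** Set $k=0$ and $s=1$.

**Step 2. Start a search.** Let $(F,F',g,\nu)=\mathcal T_s$, and let $\sigma$ be the first node of level $\nu$.

**Step 3. Visit the node.** Let $i$ be the level of $\sigma$. Set $x_k=p_i$ and evaluate $\mathrm j(x_k)$.

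**Step 4. Test the node.**

4.1. If an earlier iterate $x$ of the current search satisfies $\|x-x_k\|\le\rho_\nu$ and $\|\mathrm j(x)-\mathrm j(x_k)\|>\|x-x_k\|^{1/2}$, go to Step 6.

4.2. Accept $\sigma$ if $\operatorname{dist}(\mathrm j(x_k),F_\sigma)\le\rho_i^{1/2}$. Otherwise reject it.

4.3. If $\sigma$ is accepted and $\mathrm j(x_k)\notin F'$, go to Step 6.

**Step 5. Move in the tree.** If $\sigma$ is accepted and has a child, replace it by its first child. Otherwise replace it by its next sibling or, failing that, by the next sibling of its nearest ancestor that has one. If no replacement exists, go to Step 6. Otherwise set $k:=k+1$ and go to Step 3.

**Step 6. End the search.** Set $s:=s+1$ and $k:=k+1$, and go to Step 2.

**Remark 1.** The functions and their gradients are evaluated only at the iterates. No Lipschitz constant and no bound on the solution is supplied. All sets above are semialgebraic with rational data. By Tarski's theorem, each iteration can be carried out with finitely many arithmetic operations and comparisons.

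**Remark 2.** The purpose of Algorithm 2.1 is to establish attainability. It is not proposed as a practical solver.

## 3 Global convergence

We make the following assumptions.

**(A1)** The problem (NLP) has a local minimizer or an infeasible stationary point.

**(A2)** The functions $f$ and $c_i$ are of class $C^2$ on $\mathbb R^n$.

**Remark 3.** Assumption (A1) holds if the constraints include finite bounds on all variables, since $V$ is then coercive. We use (A2) only to know that $\mathrm j$ is Lipschitz on bounded sets.

**Lemma 3.1.** *Let $\hat\xi$ be a feasible jet of type $(J,r)$. Then every $\xi\in Y(J,r)$ near $\hat\xi$ has type $(J,r)$. If $\hat\xi$ does not satisfy the KKT conditions, there is also $\delta>0$ such that $\operatorname{dist}(-\gamma,K(\xi))\ge\delta$ for all $\xi\in Y(J,r)$ near $\hat\xi$.*

**Proof.** For each $i\in\mathcal A(\hat\xi)\setminus J$, some $d\in L(\hat\xi)$ has $\hat G_i^Td<0$. The sum $\hat d$ of these vectors satisfies

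$$\hat G_J^T\hat d=0,\qquad \hat G_i^T\hat d<0\quad(i\in\mathcal A(\hat\xi)\setminus J).\tag{3.1}$$

For each $i\in J\cap\mathcal I$ we have $-\hat G_i\in K(\hat\xi)$. Summing the resulting relations gives $\hat G\lambda=0$, where $\lambda$ is supported on $\mathcal E\cup\mathcal A(\hat\xi)$, nonnegative on $\mathcal I$ and positive on $J\cap\mathcal I$. Multiplying by $\hat d$ shows that $\lambda$ is supported on $J$.

For $\xi\in Y(J,r)$ near $\hat\xi$, we have $\mathcal A(\xi)\subset\mathcal A(\hat\xi)$ and $\operatorname{rank}G_J=r$. Hence the orthogonal projectors onto $\ker G_J$ and $\ker G_J^T$ depend continuously on such $\xi$. Project $\lambda$ onto the first space, and let $d$ be the projection of $\hat d$ onto the second. The strict inequalities persist near $\hat\xi$. The projected multiplier shows that $J\subset J(\xi)$. The vector $d$ lies in $L(\xi)$ and shows that $J(\xi)\subset J$.

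If $\hat\xi$ is not KKT, some vector of $L(\hat\xi)$ has negative inner product with $\hat\gamma$. After adding a large multiple of it to $\hat d$, we have $\hat\gamma^T\hat d<0$ as well as (3.1). Then $\operatorname{dist}(-\gamma,K(\xi))\ge-\gamma^Td/\|d\|$, and the right side has a positive limit as $\xi\to\hat\xi$. $\square$

**Proposition 3.2.** *SGCQ holds at $x^*\in X$ in each of the following cases.*

1. *CRSC holds at $x^*$.*
2. *The local error bound holds at $x^*$, and the constraints indexed by $J(x^*)$ vanish on $X$ near $x^*$. The latter condition is automatic if $\mathcal I=\emptyset$.*

**Proof.** Let $(J,r)$ be the type of $x^*$, and let $\hat d$ satisfy (3.1) at $\mathrm j(x^*)$. It suffices to show that every $d\in L(x^*)$ is tangent to $X(x^*)$.

Case 1. By the constant rank theorem, $\{c_J=0\}$ is a manifold near $x^*$, with tangent space $\ker\nabla c_J(x^*)^T$. For $\epsilon>0$, take a curve in this manifold that leaves $x^*$ with velocity $d+\epsilon\hat d$. By (3.1) its initial part is feasible, so its jets lie in $Y(J,r)$. By Lemma 3.1 this initial part lies in $X(x^*)$. Now let $\epsilon\to0$.

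Case 2. Suppose that $x_l\in X$, $x_l\to x^*$ and $\operatorname{rank}\nabla c_J(x_l)>r$. Choose a unit vector $w_l$ in the range of $\nabla c_J(x_l)$ with $\nabla c_J(x^*)^Tw_l=0$ and $w_l^T\hat d\ge0$. Fix $\tau>0$ so small that $d_l=\hat d+\tau w_l$ satisfies $\nabla c_i(x_l)^Td_l<0$ for $i\in\mathcal A(x^*)\setminus J$ and large $l$. For such a fixed $l$,

$$V(x_l+td_l)\le t\,\|\nabla c_J(x_l)^Td_l\|_1+o(t)\qquad(t\downarrow0).$$

The coefficient of $t$ tends to zero as $l\to\infty$, because $\nabla c_J(x^*)^Td_l=0$.

On the other hand, $w_l$ is the gradient at $x_l$ of a linear combination of the $c_i$, $i\in J$, and this combination vanishes on $X$ near $x_l$. Thus $w_l^T(z-x_l)=o(\|z-x_l\|)$ for $z\in X$. Since $w_l^Td_l\ge\tau$, we obtain $\operatorname{dist}(x_l+td_l,X)\ge\tau t-o(t)$. For large $l$ this contradicts the error bound.

So the jets of feasible points near $x^*$ lie in $Y(J,r)$, and $X=X(x^*)$ near $x^*$ by Lemma 3.1. Finally, $V(x^*+td)=o(t)$ for $d\in L(x^*)$, and the error bound shows that $d$ is tangent to $X$. $\square$

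The next three lemmas concern the search for one target. We put $Z=\{z:\mathrm j(z)\in F\}$, which is compact, and write $g_i(z)$ for $g_i(\mathrm j(z))$.

**Lemma 3.3.** *Let $i\ge\nu$, and let $\sigma$ be a node of level $i-1$, or the empty string if $i=\nu$. Let $z\in Z$ satisfy*

$$\|z-p_l\|\le2\rho_l\qquad(\nu\le l<i).\tag{3.2}$$

*Let $t'$ be the least multiple of $\rho_i^3$ with $t'\ge g_{i-1}(z)+\rho_i^3$, and assume that $t'\le t_{i-1}$ if $i>\nu$. For $l\ge i$, let $p'_l$ be a point of $\Lambda_l$ nearest to $z$.*

*Then appending $(t',p'_i),\dots,(t',p'_l)$ to $\sigma$ gives a node $\sigma'_l$ for every $l\ge i$. If the search visits $\sigma'_i$ and later leaves its subtree through Step 5, then some visited $\sigma'_l$ satisfies*

$$\|\mathrm j(p'_l)-\mathrm j(z)\|>\rho_l^{1/2}.\tag{3.3}$$

**Proof.** The number $t'$ is a multiple of every $\rho_l^3$ with $l\ge i$, and $t'\le1+\max_Fg$ if $i=\nu$. Moreover $\|p'_l-z\|\le\rho_l/2$ and $\sum_{l\ge i}\rho_l^3/4\le\rho_i^3$. Hence $\mathrm j(z)\in F_{\sigma'_l}$, and each $\sigma'_l$ is a node.

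If the search leaves the subtree, there is a deepest visited node $\sigma'_l$. Had it been accepted, Step 5 would have visited all its children before leaving, including $\sigma'_{l+1}$. So it was rejected, and (3.3) follows from $\mathrm j(z)\in F_{\sigma'_l}$. $\square$

**Lemma 3.4.** *Let (A2) hold, and suppose that the search never ends. Then its iterates converge to a point $x^*$ with $\mathrm j(x^*)\in F\cap F'$. Moreover, there is a quadratic polynomial $\pi$ with $\|\nabla\pi(x^*)\|\le6\cdot4^{-\nu}$ such that $x^*$ is a local minimizer of $g+\pi$ on $Z$.*

**Proof.** Nodes are visited in increasing lexicographic order, and each level is finite. So for each $i\ge\nu$ there is an accepted node $\sigma_i$ of level $i$ that is extended by all but finitely many visited nodes. These nodes form an infinite string $(t_i,p_i)_{i\ge\nu}$.

The last point of any node extending $\sigma_i$ is within $4\rho_i$ of $p_i$. Hence the iterates converge to $x^*=\lim p_i$. The sets $F_{\sigma_i}$ are closed and nested, so Steps 4.2 and 4.3 give $\mathrm j(x^*)\in F_{\sigma_i}\cap F'$ for all $i$. Put

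$$\pi(x)=\sum_{l\ge\nu}\rho_l\|x-p_l\|^2,\qquad g_\infty=g+\pi.$$

Then $\|\nabla\pi(x^*)\|\le\sum_{l\ge\nu}4\rho_l^2\le6\cdot4^{-\nu}$. Since the $t_i$ are nonincreasing,

$$g_\infty(x^*)\le t_i\qquad(i\ge\nu).\tag{3.4}$$

Consider $z\in Z$ and $i$ satisfying (3.2), and define $t'$ and $p'_l$ as in Lemma 3.3. Suppose that (3.3) fails for every $l\ge i$ for which $p'_l$ is an iterate of this search. We claim that

$$t_i<g_{i-1}(z)+2\rho_i^3.\tag{3.5}$$

Otherwise $t'<t_i$, so $\sigma'_i$ is an earlier sibling of $\sigma_i$. The search then visited $\sigma'_i$ and left its subtree, contrary to Lemma 3.3.

First take $z=x^*$ and any $i$. If $p'_l$ is an iterate of this search, then $\|p'_l-x_k\|\le\rho_\nu$ for large $k$. Step 4.1 never ends the search, so in the limit

$$\|\mathrm j(p'_l)-\mathrm j(x^*)\|\le\|p'_l-x^*\|^{1/2}\le\rho_l^{1/2}.$$

Thus (3.5) holds. Together with $g_i(x^*)\le t_i$, it gives

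$$\|x^*-p_i\|<\sqrt2\,\rho_i\qquad(i\ge\nu).\tag{3.6}$$

Next let $M$ be a Lipschitz constant of $\mathrm j$ on $B(x^*,2)$, and choose $i_0\ge\nu$ with $M\rho_{i_0}^{1/2}\le1$. Then (3.3) fails for all $z\in B(x^*,1)$ and $l\ge i_0$. By (3.6), there is a neighborhood of $x^*$ inside $B(x^*,1)$ whose points satisfy (3.2) for $i=i_0$.

Suppose that some $z\in Z$ in this neighborhood has $g_\infty(z)<g_\infty(x^*)$. If $z$ satisfies (3.2) for some $i\ge i_0$, then (3.4) and (3.5) give

$$g_i(z)\le g_\infty(z)<t_i<g_{i-1}(z)+2\rho_i^3.$$

Hence $\|z-p_i\|<2\rho_i$, and (3.2) holds for $i+1$. By induction, (3.5) holds for all $i\ge i_0$. Therefore $g_\infty(x^*)\le t_i<g_\infty(z)+2\rho_i^3$ for all these $i$. Letting $i\to\infty$ gives a contradiction. $\square$

**Lemma 3.5.** *Let (A2) hold and fix $(F,F',g)$. Suppose that $Z\ne\emptyset$ and that every minimizer of $g$ on $Z$ has its jet in the interior of $F'$. Then, for all large $\nu$, the search for $(F,F',g,\nu)$ never ends once it is started.*

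**Proof.** For every $\nu$, the iterates are within distance $1$ of the projection of $F$ onto the $x$-space. Let $M$ be a Lipschitz constant of $\mathrm j$ on a ball containing all such points. If $M\rho_\nu^{1/2}\le1$, then Step 4.1 cannot end the search.

Let $z$ minimize $g$ on $Z$, with value $g^*$, and apply Lemma 3.3 with $i=\nu$. Inequality (3.3) is impossible, so the search never passes beyond the subtree of $\sigma'_\nu$. Thus it does not end in Step 5, and every visited node has $t_\nu\le t'<g^*+2\rho_\nu^3$.

Suppose that Step 4.3 ends the search for infinitely many $\nu$. For each of them, there is a point whose jet is outside $F'$ and within $\rho_\nu^{1/2}$ of some $\xi\in F$ with $g(\xi)<g^*+2\rho_\nu^3$. An accumulation point of these points minimizes $g$ on $Z$, and its jet is not interior to $F'$. This contradicts the hypothesis. $\square$

**Theorem 3.6.** *Let (A1) and (A2) hold. Then the whole sequence generated by Algorithm 2.1 converges. Its limit is a KKT point, an infeasible stationary point, or a feasible point at which SGCQ fails. In the last case CRSC fails at the limit, and so does the local error bound if $\mathcal I=\emptyset$.*

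**Proof.** We first show that some search never ends. If the problem has a KKT point or an infeasible stationary point, then Lemma 3.5 applies to a target of kind (a) or (b).

Otherwise there is a local minimizer $\hat x$ that is not a KKT point. Let $(J,r)$ be its type, and let $\delta$ be given by Lemma 3.1. Choose a rational $R\in(0,\delta/2)$ such that the conclusions of that lemma hold on $B(\mathrm j(\hat x),2R)$, and such that $f\ge f(\hat x)$ on $X\cap B(\hat x,2R)$. Choose a rational $\bar\xi$ for which $\epsilon=\|\bar\xi-\mathrm j(\hat x)\|<R/4$ is so small that

$$\|z-\hat x\|\le2\epsilon\quad\Longrightarrow\quad\|\mathrm j(z)-\mathrm j(\hat x)\|<R/4.$$

For all large $\nu$ these data define a target of kind (c), and $\hat x\in Z$. If $z$ minimizes $g$ on $Z$, then $f(z)\ge f(\hat x)$, so $\|z-\bar x\|\le\|\hat x-\bar x\|\le\epsilon$. It follows that $\|\mathrm j(z)-\bar\xi\|<R/2$, and Lemma 3.5 applies again.

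The algorithm reaches the target just found unless an earlier search never ends. In either case Lemma 3.4 shows that $x_k\to x^*$, with $\mathrm j(x^*)\in F\cap F'$ for the last target used. If this target is of kind (a) or (b), we are done.

Let it be of kind (c). By (2.1), $x^*$ is feasible and has the type $(J,r)$ of the target. Its jet is interior to $B(\bar\xi,R)$, so all points of $X(x^*)$ near $x^*$ belong to $Z$. By Lemma 3.4, $x^*$ is a local minimizer on $X(x^*)$ of

$$\Theta(x)=f(x)+\|x-\bar x\|^2+\pi(x).$$

Hence $-\nabla\Theta(x^*)$ lies in the polar of the tangent cone to $X(x^*)$. But $\|\nabla\Theta(x^*)-\nabla f(x^*)\|\le R+6\cdot4^{-\nu}\le2R$, so $-\nabla\Theta(x^*)\notin K(x^*)$ by (2.1). Thus SGCQ fails. The last assertion follows from Proposition 3.2. $\square$

**Remark 4.** If only targets of kind (a) are listed, Lemmas 3.4 and 3.5 give convergence to a KKT point on every $C^2$ problem that has one. This covers every problem with a local minimizer at which some CQ holds. If only kinds (a) and (c) are listed, the proof above gives a feasible limit on every $C^2$ problem with a local minimizer.

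## 4 Examples for the weaker constraint qualifications

In this section an *algorithm* is any procedure that learns about the problem by evaluating it at points of its choice. An evaluation returns the germs of $f$ and $c$ at the point, and hence all their derivatives. Each iterate is produced after finitely many evaluations and need not be an evaluation point. The algorithm may depend measurably on a random seed, and there is no limit on its memory or computation. For a randomized algorithm, attainability means convergence with probability one.

We recall two CQs at a point $x^*\in X$.

- *Pseudonormality* [5] holds if $\lambda^Tc(x)\le0$ near $x^*$ for every $\lambda$ that is supported on $\mathcal E\cup\mathcal A(x^*)$, is nonnegative on $\mathcal I$, and satisfies $\nabla c(x^*)\lambda=0$.
- *CPG* [3] holds if some $I\subset J(x^*)$ indexes a basis of the span of $\{\nabla c_i(x^*)\}_{i\in J(x^*)}$ and has the following property. For $x$ near $x^*$, the cone generated by $\pm\nabla c_i(x)$, $i\in I$, and $\nabla c_i(x)$, $i\in\mathcal A(x^*)\setminus J(x^*)$, contains $\pm\nabla c_i(x)$, $i\in\mathcal E$, and $\nabla c_i(x)$, $i\in\mathcal A(x^*)$.

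Let $V_2$ be the sum of the squares of the constraint violations.

**Definition 5.** A $C^\infty$ problem is *benign* if it has the following properties:

- its feasible set is compact, and it has exactly one KKT point;
- neither $V$ nor $V_2$ has a stationary point outside $X$;
- pseudonormality, CPG and the local error bound hold at every feasible point.

We construct benign problems whose solutions jump from side to side under very small changes of the data. The variables are $(u,v,w)$, the objective is $f=-v$, and $\mathcal E=\{1\}$. The problem $P_0$ has the affine constraints

$$c_1=w,\quad c_2=u-1,\quad c_3=-u-1,\quad c_4=-v,\quad c_5=v-1,\quad c_6=c_7=w.$$

Only $c_6$ and $c_7$ will change. Fix three $C^\infty$ functions on $\mathbb R$:

- $\psi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$.
- $\omega(v)=e^{-1/v}$ for $v>0$, and $\omega(v)=0$ otherwise.
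- $\zeta$ is nondecreasing, equals $-1$ on $(-\infty,1/2]$, and has $\zeta(1)=0<\zeta'(1)$.

For parameters $0<\delta_l\le2$ and $0<s_l\le1$, put

$$\tau_l(u)=\frac{\delta_l}{10}\big(5+(-1)^lu\big),\qquad N_l=\{|u|<2,\ |v|<\delta_l,\ |w|<s_l\},$$

$$h_l(u,v)=\psi(|u|/2)\,\psi(|v|/2)\,\omega(v)\,\zeta\big(v/\tau_l(u)\big),$$

with $h_l=0$ for $|u|\ge4$. On the square $|u|,|v|<2$, the function $h_l$ equals $-\omega(v)$ for $v\le\tau_l(u)/2$ and is negative for $0<v<\tau_l(u)$. It vanishes at $v=\tau_l(u)$, and $\partial_vh_l>0$ for $v\ge\tau_l(u)$.

Start with $\delta_0=2$, $s_0=1$ and $\alpha_0=0$. At stage $l$, let $(a,b)=(6,7)$ if $l$ is even and $(a,b)=(7,6)$ otherwise. With $\chi(w)=\psi(|w|/s_{l+1})$, the problem $P_{l+1}$ is obtained from $P_l$ by the changes

$$c_a\leftarrow c_a-\alpha_l\,\chi(w)\,\psi(|v|/\delta_{l+1})\,h_l,\qquad c_b\leftarrow c_b+\alpha_{l+1}\,\chi(w)\,h_{l+1}.\tag{4.1}$$

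**Lemma 4.1.** *At each stage, for any choice of $s_{l+1}\in(0,s_l/2]$, one can choose $\delta_{l+1}\in(0,\delta_l/10]$ and $\alpha_{l+1}>0$ with the following properties. Both changes in (4.1) have $C^{l+1}$ norm at most $2^{-l-2}$. The problem $P_{l+1}$ is benign, and its KKT point has $u=(-1)^{l+1}$.*

**Proof.** We maintain three properties of $P_l$, all of which hold for $P_0$. Its feasible set lies in $N_l$. Neither $V$ nor $V_2$ has an infeasible stationary point. Finally,

$$c_a=w+\alpha_lh_l,\qquad c_b=w\qquad\text{on }N_l.\tag{4.2}$$

By (4.1), property (4.2) passes to $P_{l+1}$ on $N_{l+1}$, with the roles of the two indices exchanged.

Every derivative of $h_l$ vanishes to infinite order on $v=0$. So the first change tends to zero in every $C^k$ norm as $\delta_{l+1}\to0$. Once $\delta_{l+1}$ is fixed, the second does so as $\alpha_{l+1}\to0$. Both can therefore be made as small as we wish. The stated norm bounds ensure that $\partial_wc_6$ and $\partial_wc_7$ are always positive.

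*Points outside $N_l$.* All changes are supported in $D=[-4,4]^2\times[-1,1]$. Outside $D$, the functions $V$ and $V_2$ agree with those of $P_0$. These are convex and positive there, with minimum value zero, so they have no stationary point there.

On the compact set $D\setminus N_l$, the problem $P_l$ has no feasible point and no stationary point of $V$ or $V_2$. This persists under changes that are small in $C^1$, because the multipliers expressing stationarity are bounded and their defining relations are closed.

*Points in $N_l$.* Here the new constraints are $c_a=w+H_a$ and $c_b=w+H_b$, where

$$H_a=\alpha_l\big(1-\chi(w)\psi(|v|/\delta_{l+1})\big)h_l,\qquad H_b=\alpha_{l+1}\chi(w)h_{l+1}.$$

The feasible set of $P_{l+1}$ is thus the trapezoid

$$X_{l+1}=\{|u|\le1,\ 0\le v\le\tau_{l+1}(u),\ w=0\}\subset N_{l+1}.$$

We have $\tau_l(u)>2\delta_{l+1}$ on $N_l$, and a nonnegative smooth factor has zero gradient wherever it vanishes. Hence, for $i\in\{a,b\}$, at each point of $N_l$ with $H_i\ge0$,

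$$\text{either}\quad v>0\text{ and }\partial_vH_i>0,\qquad\text{or}\quad H_i=0\text{ and }\nabla H_i=0.\tag{4.3}$$

Suppose that an infeasible point of $N_l$ is stationary for $V$ or $V_2$. Then $\sum_i\lambda_i\nabla c_i=0$, where $\lambda_1$ has the sign of $w$ if $w\ne0$. For $i\ge2$, the multiplier $\lambda_i$ is nonnegative, positive if $c_i>0$, and zero if $c_i<0$.

The $w$-component of this equation excludes $w>0$. So $H_i\ge-w\ge0$ for each $i\in\{a,b\}$ with $\lambda_i>0$. If the first alternative of (4.3) held for such an $i$, then $\lambda_4=0$ and the $v$-component would be positive. Thus each such $i$ has $H_i=0$, $\nabla H_i=0$ and $w=0$.

The $u$- and $v$-components now give $\lambda_2=\lambda_3$ and $\lambda_4=\lambda_5$. Opposite bounds cannot both have positive multipliers, so all four vanish. No inequality is violated, and therefore $w<0$. But then $\lambda_a=\lambda_b=0$ and $\lambda_1<0$, a contradiction.

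*The constraint qualifications.* Fix a point of $X_{l+1}$. Near it, $c_a=w$. If the point has $v=0$, then $c_b=w-\alpha_{l+1}\omega(v)$ near it. Call $c_a$ *redundant*, and call $c_b$ redundant as well if $v=0$.

Deleting the redundant constraints leaves the same local feasible set, described with linearly independent active gradients. This proves the error bound.

At the point, each redundant constraint has the gradient $\nabla c_1$. A vanishing combination of active gradients therefore involves only $c_1$ and redundant constraints, with coefficients that sum to zero. For an admissible $\lambda$, the function $\lambda^Tc$ is locally either $0$ or $-\lambda_b\alpha_{l+1}\omega(v)\le0$. This proves pseudonormality.

The set $J$ consists of $1$ and the redundant indices. Near the point, $\nabla c_a=\nabla c_1$. If $c_b$ is redundant, then $c_4$ is active and $\nabla c_b=\nabla c_1+\alpha_{l+1}\omega'(v)\nabla c_4$ nearby, with $\omega'\ge0$. So CPG holds with $I=\{1\}$.

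Finally, $K$ is the normal cone of the trapezoid at each of its points. The only KKT point is therefore the highest vertex, which has $u=(-1)^{l+1}$. $\square$

The changes (4.1) are confined to a thin slab around $w=0$. The next lemma hides this plane from the algorithm.

**Lemma 4.2.** *There is a random $C^\infty$ diffeomorphism $q$ of $\mathbb R$ with the following property. Any algorithm that evaluates germs of $q$ almost surely never evaluates it at its zero.*

**Proof.** Put $q_0(y)=y$, $\theta_0=0$ and $R_0=1$. Suppose that $q_i(y)=y-\theta_i$ on $I_i=[\theta_i-R_i,\theta_i+R_i]$. Choose $\beta_i$ uniformly from $\{\epsilon_i,2\epsilon_i,3\epsilon_i,\dots,2^i\epsilon_i\}$, independently of earlier choices, and set

$$q_{i+1}(y)=q_i(y)-\beta_i\,\psi(3|y-\theta_i|/R_i),\qquad\theta_{i+1}=\theta_i+\beta_i,\qquad R_{i+1}=\epsilon_i/3.$$

Here $\epsilon_i>0$ is deterministic. It is so small that $(2^i+1)\epsilon_i\le R_i/3$ and that the change has $C^{i+1}$ norm at most $2^{-i-2}$.

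Then $q_{i+1}(y)=y-\theta_{i+1}$ on $I_{i+1}\subset I_i$, and the $2^i$ possible intervals $I_{i+1}$ are disjoint. The limit $q$ is of class $C^\infty$ and has $q'\ge1/2$. It equals $q_i$ outside $I_i$, and its zero lies in every $I_i$.

Let $y_1,y_2,\dots$ be the evaluation points, and fix $i$. If $y_l\notin I_{i+l}$ for all $l<k$, then $y_k$ is also the $k$th evaluation point of the run on $q_{i+k-1}$. That run is independent of $\beta_{i+k-1}$, so its $k$th point lies in $I_{i+k}$ with probability at most $2^{-(i+k-1)}$. Summing over $k$, the probability of ever evaluating at the zero is at most $2^{1-i}$. Since $i$ is arbitrary, this probability is zero. $\square$

**Theorem 4.3.** *Consider problems with three variables, one equality and six inequalities. Suppose that, on every benign problem, the KKT point is almost surely an accumulation point of the iterates of an algorithm. Then there is a $C^\infty$ problem with a nonempty compact feasible set on which its iterates almost surely fail to converge.*

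**Proof.** Take $q$ from Lemma 4.2, independent of the seed of the algorithm. Let $P_l[q]$ be the problem in the variables $(u,v,y)$ obtained from $P_l$ by substituting $w=q(y)$. This change of variables preserves Definition 5. An evaluation of $P_l[q]$ can be answered from one evaluation of $q$. So, almost surely, all evaluation points of the run on $P_l[q]$ have $q(y)\ne0$.

We choose the parameters inductively, starting with $s_1=1/2$. They will not depend on $q$ or on the seed. Let $P_l$ be given, with $l\ge1$. By the hypothesis and the preceding observation, we can choose $k_l\ge l$, and then $s_{l+1}\le s_l/2$, so that the following both hold for the run on $P_l[q]$ with probability at least $1-2^{-l}$:

- some iterate $x_k$ with $l\le k\le k_l$ satisfies $|u-(-1)^l|<1/2$;
- every evaluation made before $x_{k_l}$ is produced satisfies $|q(y)|>2s_{l+1}$.

Lemma 4.1 then supplies $P_{l+1}$.

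The problems $P_l$ converge in every $C^k$ norm to a $C^\infty$ problem $P_\infty$. Its feasible set is compact and contains the segment $\{|u|\le1,\ v=w=0\}$. It agrees with $P_l$ on the open set $|w|>2s_{l+1}$. On the event above, the runs on $P_l[q]$ and $P_\infty[q]$ therefore coincide up to $x_{k_l}$.

By the Borel–Cantelli lemma, almost surely this happens for all large $l$. The run on $P_\infty[q]$ then has infinitely many iterates with $u>1/2$ and infinitely many with $u<-1/2$. By Fubini's theorem, there is a fixed $q$ for which this holds for almost every seed. $\square$

**Corollary 4.4.** *No CQ that is implied by the conjunction of pseudonormality, CPG and the local error bound is attainable.*

**Proof.** For such a CQ, the only point of type (O1), (O2) or (O3) in a benign problem is its KKT point. An algorithm attaining the CQ would satisfy the hypothesis of Theorem 4.3. It would then diverge on a problem that satisfies (A1) and (A2). $\square$

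Table 1 collects the results. It uses the known implications between these CQs [2, 3, 4, 5].

| Constraint qualification | Attainable | Reason |
|---|---|---|
| Linear independence, MFCQ, constant rank, relaxed constant rank, CPLD, RCPLD | yes | each implies CRSC |
| CRSC, SGCQ | yes | Theorem 3.6 |
| Local error bound, equalities only | yes | Theorem 3.6 |
| CPG, CCP | no | implied by CPG |
| Pseudonormality, quasinormality | no | implied by pseudonormality |
| Local error bound, Abadie, Guignard, with general constraints | no | implied by the error bound |

*Table 1 – Attainability of constraint qualifications.*

Theorem 4.3 also applies to existing methods. For example, the accumulation points of safeguarded augmented Lagrangian methods are stationary for $V_2$, and the feasible ones are KKT points under CCP [4]. No choice of subproblem solver or parameter update that keeps this guarantee can make them converge on all $C^\infty$ problems with a nonempty compact feasible set.

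We do not claim that SGCQ is the weakest of all conceivable attainable conditions. We also leave open whether the conditions of Abadie and Guignard are attainable for equality constraints alone. The examples above are not analytic, so they do not conflict with the convergence theorems for tame problems.

## REFERENCES

[1] P.-A. Absil, R. Mahony and B. Andrews. *Convergence of the iterates of descent methods for analytic cost functions.* SIAM Journal on Optimization, **16** (2005), 531–547.

[2] R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva. *A relaxed constant positive linear dependence constraint qualification and applications.* Mathematical Programming, **135** (2012), 255–273.

[3] R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva. *Two new weak constraint qualifications and applications.* SIAM Journal on Optimization, **22** (2012), 1109–1135.

[4] R. Andreani, J.M. Martínez, A. Ramos and P.J.S. Silva. *A cone-continuity constraint qualification and algorithmic consequences.* SIAM Journal on Optimization, **26** (2016), 96–110.

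[5] D.P. Bertsekas and A.E. Ozdaglar. *Pseudonormality and a Lagrange multiplier theory for constrained optimization.* Journal of Optimization Theory and Applications, **114** (2002), 287–343.

[6] E.G. Birgin, A. De Marchi and P. Mehlitz. *Elastically safeguarded augmented Lagrangian methods.* arXiv:2607.02697 (2026).

[7] J. Bolte, A. Hochart and E. Pauwels. *Qualification conditions in semialgebraic programming.* SIAM Journal on Optimization, **28** (2018), 1867–1891.

[8] J. Bolte and E. Pauwels. *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs.* Mathematics of Operations Research, **41** (2016), 442–465.

[9] J. Bolte and E. Pauwels. *Curiosities and counterexamples in smooth convex optimization.* Mathematical Programming, **195** (2022), 553–603.

[10] J.M. Borwein and D. Preiss. *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions.* Transactions of the American Mathematical Society, **303** (1987), 517–527.

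[11] J.V. Burke and S.P. Han. *A robust sequential quadratic programming method.* Mathematical Programming, **43** (1989), 277–303.

[12] R. Fletcher, S. Leyffer and Ph.L. Toint. *On the global convergence of a filter-SQP algorithm.* SIAM Journal on Optimization, **13** (2002), 44–59.

[13] E.M. Gold. *Language identification in the limit.* Information and Control, **10** (1967), 447–474.

[14] N.I.M. Gould, Y. Loh and D.P. Robinson. *A filter method with unified step computation for nonlinear optimization.* SIAM Journal on Optimization, **24** (2014), 175–209.

[15] M. Guignard. *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space.* SIAM Journal on Control, **7** (1969), 232–241.

[16] D. Kiessling, S. Leyffer and C. Vanaret. *A unified funnel restoration SQP algorithm.* arXiv:2409.09208 (2024).

[17] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York (1983).

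[18] L. Qi and Z. Wei. *On the constant positive linear dependence condition and its application to SQP methods.* SIAM Journal on Optimization, **10** (2000), 963–981.

[19] C. Shen, W. Xue and D. Pu. *A filter SQP algorithm without a feasibility restoration phase.* Computational and Applied Mathematics, **28** (2009), 167–194.

[20] M. Tao. *Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods.* arXiv:2608.20859 (2026).

[21] H. Zhang, L. Chen, J. Xu and J. Zhang. *Functionally constrained algorithm solves convex simple bilevel problems.* arXiv:2409.06530 (2024).
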